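# Sparse Estimation via Approximated Information Criteria: The Limits of Smooth Reparameterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reparameterization can turn an information criterion such as BIC into a smooth objective whose minimizers have exact zeros. We determine, within a factor of two, how closely the second-order stationary points of such an objective can be guaranteed to approximate the criterion. Let $\delta$ be the smallest eigenvalue of the correlation matrix of the $p$ predictors. An explicit objective with $2p$ parameters attains every approximation ratio above $2/\delta-1$. On random factor designs, every ratio below $1/\delta$ requires exponentially many parameters, even if an additive error proportional to $p$ is allowed. The lower bound uses no complexity assumption. It covers all twice continuously differentiable reparameterizations and penalties, including nonseparable ones built for the given design. Versions without the additive error hold for strongly collinear designs and for generalized linear models in fixed dimensions.

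## 1 Introduction

Consider independent responses $y=(y_1,\dots,y_n)^T$ and a fixed $n\times p$ design $X$ of rank $p$ with rows $x_i^T$. We scale the columns to unit length and call $G=X^TX$ the correlation matrix. A generalized linear model (GLM) with canonical link has log-likelihood $L(\beta)=\sum_i\{y_ix_i^T\beta-b(x_i^T\beta)\}$. We assume that $b$ is smooth on $\mathbb R$ with $b''>0$. The linear model with unit variance is the case $b(t)=t^2/2$.

Best subset selection minimizes
$$
\mathrm{IC}_\lambda(S)=\inf_{\operatorname{supp}\beta\subseteq S}\{-2L(\beta)\}+\lambda|S| \tag{1.1}
$$
over $S\subseteq\{1,\dots,p\}$. AIC has $\lambda=2$ (Akaike, 1974) and BIC has $\lambda=\log n$ (Schwarz, 1978).

To avoid the discrete search, Su (2015) and Su, Fan, Levine, Nunn and Tsai (2016) proposed the minimum approximated information criterion (MIC). They set $\beta_j=\gamma_j\tanh(a\gamma_j^2)$ and penalize $\lambda\sum_j\tanh(a\gamma_j^2)$. The objective is smooth in $\gamma$, produces exact zeros, and takes $\lambda$ from (1.1). O'Neill and Burke (2023) developed a related smooth criterion, and McInerney (2026) studied empirically how well it reproduces exhaustive search. Smooth formulations of sparse penalties with more than $p$ parameters are now common (Hoff, 2017; Kolb et al., 2026). Levin, Kileel and Boumal (2025) give a general theory of how a given parameterization affects stationary points.

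Smooth local optimizers are designed to find second-order stationary points (see, e.g., Lee et al., 2016). A smooth criterion is therefore a dependable substitute for (1.1) when all such points select good models. How good can these models be made, if we may choose any reparameterization and any penalty?

Existing hardness results do not answer this question. Natarajan (1995), Zhang, Wainwright and Jordan (2014), Foster, Karloff and Thaler (2015), and Lin, Mirrokni and Woodruff (2026) limit efficient algorithms under complexity hypotheses. They place no limit on a penalty that is itself expensive to evaluate. Zhang, Wainwright and Jordan (2017) prove unconditionally that statistically poor local minima exist, but for coordinate-separable penalties on the original $p$ coefficients.

In this article we answer the question in terms of $\delta=\lambda_{\min}(G)$. Call a model accurate with ratio $C$ if its criterion value is at most $\min_T\mathrm{IC}_{C\lambda}(T)$. For the linear model and fixed $0<\delta<1$, we prove the following.

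| Ratio required of every second-order stationary point | Parameters needed on the worst design |
|---|---|
| $C>2/\delta-1$ | at most $2p$ |
| $1\le C<1/\delta$ | $e^{\Theta(p)}$ |

Thus a simple coordinatewise formulation is within a factor of two of every formulation of subexponential size. The lower bound is our main result. In spirit it resembles size lower bounds for semidefinite relaxations (Lee, Raghavendra and Steurer, 2015), but it concerns nonconvex smooth objectives.

Section 2 defines smooth formulations and gives two constructions. Section 3 presents the lower bounds, Section 4 gives examples, and Section 5 discusses what remains open. Proofs are in the Appendix.

## 2 Smooth Formulations of the Criterion

A *formulation with $m$ parameters* is a problem
$$
\min_{\gamma\in\Gamma}\; Q_y(\gamma)=-2L\{\phi(\gamma)\}+R(\gamma), \tag{2.1}
$$
where $\Gamma\subseteq\mathbb R^m$ is open and $\phi:\Gamma\to\mathbb R^p$ and $R:\Gamma\to\mathbb R$ are twice continuously differentiable. These objects may depend on $X$ and $\lambda$ in any way, but not on $y$. The point $\gamma$ selects the model $\operatorname{supp}\phi(\gamma)$.

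### 2.1 Accuracy

A *second-order stationary point* (SOSP) satisfies $\nabla Q_y(\gamma)=0$ and $\nabla^2Q_y(\gamma)\succeq0$.

**Definition.** Let $C\ge1$ and $s\ge0$. A model $S$ is *$(C,s)$-accurate at $y$* if
$$
\mathrm{IC}_\lambda(S)\le\min_T\mathrm{IC}_{C\lambda}(T)+s\lambda. \tag{2.2}
$$
A formulation is *$(C,s)$-accurate at $y$* if $Q_y$ attains its minimum and every SOSP selects a $(C,s)$-accurate model. In the linear model, it is *$(C,s)$-accurate* if this holds for Lebesgue-almost every $y$.

The ratio multiplies only the penalty because a log-likelihood is defined only up to an additive constant. Exact best subset selection is the case $(C,s)=(1,0)$. The model in (2.2) is judged after refitting, so a formulation is not charged for shrinkage bias.

### 2.2 Two Reparameterizations

For $C>1$ define
$$
g(x)=\begin{cases}1-\dfrac{C+1}{2C}\,x,&0\le x\le1,\\[2mm]
\dfrac{C-1}{2Cx}\exp\left(\dfrac{1-x^2}{C-1}\right),&x>1,\end{cases}
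\qquad w(x)=2\int_0^xg(t)\,dt .
$$
The function $g$ is positive, decreasing and continuously differentiable, and $w$ is bounded. With $\tau=\{\lambda/(C\delta)\}^{1/2}$ and $u,v\in\mathbb R^p$, put
$$
\phi_j=\tau(u_j^2-v_j^2),\qquad R=\lambda\sum_{j=1}^p w(u_j^2+v_j^2). \tag{2.3}
$$

**Theorem 2.1.** *Let $0<\delta\le1$ and $C>2/\delta-1$. Suppose that, on a convex set $\mathcal B$, the matrix $-\nabla^2L$ has eigenvalues at least $\delta$ and diagonal entries at most one. If $\tilde\beta\in\mathcal B$ is the image of an SOSP of (2.3), then*
$$
-2L(\tilde\beta)+\lambda\|\tilde\beta\|_0\le\inf_{\beta\in\mathcal B}\{-2L(\beta)+C\lambda\|\beta\|_0\}.
$$
*In the linear model with $\lambda_{\min}(G)\ge\delta$, formulation (2.3) is $(C,0)$-accurate at every $y$.*

The ingredients of (2.3) are known. The difference of squares is a Hadamard parameterization (Hoff, 2017; Kolb et al., 2026). Steep concavity near zero excludes small coefficients, as in Soubies, Blanc-Féraud and Aubert (2015). The factor $1/x$ corresponds to the reciprocal thresholding of Liu and Barber (2020). For guarantees on all stationary points of concave penalties, see also Loh and Wainwright (2015). Here the theorem serves as the benchmark for the lower bound.

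Exact selection is possible if every candidate model has its own parameters.

**Theorem 2.2.** *In the linear model, every design has a $(1,0)$-accurate formulation with $(p+2)2^{p-1}$ parameters.*

## 3 Lower Bounds

We treat the linear model first and then other GLMs. Write
$$
z=X^Ty/\sqrt\lambda,\qquad D_S(z)=z_S^TG_S^{-1}z_S,\qquad D_\emptyset=0,
$$
where $G_S$ is a principal submatrix. In the linear model, (2.2) becomes
$$
|S|-D_S(z)\le C|T|-D_T(z)+s\quad\text{for every }T. \tag{3.1}
$$

### 3.1 The Exponential Barrier

Let $V$ be an $r\times p$ matrix with independent entries, each equal to $\pm r^{-1/2}$ with equal probability. Consider the factor design
$$
G=\delta I+(1-\delta)V^TV. \tag{3.2}
$$
It has unit diagonal, and its smallest eigenvalue is $\delta$ when $r<p$.

**Theorem 3.1.** *Let $0<\delta<1$ and $1\le C<1/\delta$. There are $\varepsilon\in(0,1)$ and $c>0$, depending only on $\delta$ and $C$, such that design (3.2) with $r=\lceil\varepsilon p\rceil$ has the following properties with probability tending to one as $p\to\infty$.*

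*(i) For every $\lambda>0$, every $(C,cp)$-accurate formulation has at least $e^{cp}$ parameters.*

*(ii) The same bound holds when accuracy is required only of local minimizers, provided that $Q_y$ has quadratic growth for almost every $y$.*

Quadratic growth means that $Q_y-\min Q_y\ge a\operatorname{dist}(\cdot,\arg\min Q_y)^2$ near each global minimizer, for some $a>0$. It permits nonisolated minimizers. Under this condition the poor stationary points are true local minima.

The formulation may be chosen after $V$ is seen. The hard designs are mild: their pairwise correlations tend to zero, and $\delta$ may be as close to one as we wish.

The proof has three steps.

1. An extremal argument finds one point $\gamma^*$ that is a global minimizer for a large family of scores $z$. The family includes scores with many small coordinates and scores with few large ones.
2. The Hessian at $\gamma^*$ is affine in $z$. An extrapolation inequality shows that, unless $m$ is exponential, it stays positive semidefinite for typical scores with many more large coordinates.
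3. Once the large coordinates far outnumber the factors, each reduces the deviance by nearly $\lambda/\delta$. The model selected by $\gamma^*$ omits them all.

### 3.2 Strong and Weak Collinearity

For formulations of polynomial size, the ratio $1/\delta$ remains optimal up to logarithms when $\delta$ decreases with $p$.

**Theorem 3.2.** *There are absolute constants $c>0$ and $p_0$ such that, for $p\ge p_0$ and $p^{-1/2}\le\delta<1$, some correlation matrix with smallest eigenvalue $\delta$ has the following property. Every $(C,0)$-accurate formulation with $m$ parameters satisfies*
$$
C\ge\frac{c}{\delta\log^2(mp)}.
$$

In particular, polynomial size cannot guarantee a ratio of smaller order than $\sqrt p/\log^2p$ on all designs.

At the other extreme, Theorem 2.1 gives a ratio near one for nearly orthogonal designs. Exactness nevertheless costs more parameters than there are models.

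**Theorem 3.3.** *Let $p\ge2$. For almost every symmetric $E$ with zero diagonal and all sufficiently small $t>0$, every $(1,0)$-accurate formulation for $G=I+tE$ has at least $2^{p+1}-2$ parameters.*

This matches Theorem 2.2 up to a factor of order $p$.

### 3.3 Generalized Linear Models

The criterion selects the empty model on the convex set
$$
\mathcal K=\{z:D_S(z)\le|S|\text{ for all }S\}.
$$
For symmetric matrices $A_j$, write $A(z)=\sum_jz_jA_j$. Let $\mu(G,C)$ be the smallest order of such matrices for which
$$
\mathcal K\subseteq\{z:A(z)\preceq I\}\subseteq\sqrt C\,\mathcal K. \tag{3.3}
$$
The proofs show that the bounds on $m$ in Theorems 3.1–3.3 also hold for $\mu(G,C)$. The next theorem therefore carries all three to logistic and Poisson regression.

**Theorem 3.4.** *Fix $p$, $C\ge1$, a positive definite correlation matrix $G$, and $m<\mu(G,C)$. In a canonical GLM, let $X^TX\to G$ and $\max_i\|x_i\|=O(n^{-1/2})$. Let $\lambda_n\to\infty$, $\lambda_n=o(n)$ and $s_n\to0$. Then every sequence of formulations with at most $m$ parameters satisfies*
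$$
\inf_{\beta\in\mathbb R^p}P_\beta\{\text{the formulation is }(C,s_n)\text{-accurate at }y\}\longrightarrow0 .
$$

Outer probability is understood if the event is not measurable. The theorem covers BIC, and the worst-case failure probability tends to one under a correctly specified model.

## 4 Examples

### 4.1 The MIC Objective

For MIC, $\phi_j=a\gamma_j^3+O(\gamma_j^7)$ and $R=a\lambda\|\gamma\|^2+O(\|\gamma\|^6)$. At zero the gradient vanishes and the Hessian is $2a\lambda I$, whatever the response. The empty model is therefore always a strict local minimizer, and MIC is not $(C,s)$-accurate for any finite $C$ and $s$. This supports the use of a global optimizer by Su et al. (2016). Formulation (2.3) removes the defect, and Theorem 3.1 limits any further repair.

### 4.2 Twelve Predictors

The simulations of Su et al. (2016) use $p=12$ and population correlations $0.5^{|j-k|}$. This matrix has smallest eigenvalue greater than $1/3$. For a linear model with this $G$, formulation (2.3) has 24 parameters and is $(5,0)$-accurate.

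For the designs of Theorem 3.3 with $p=12$ and $t$ small enough, 24 parameters give ratio $1.01$. The least number that gives ratio one lies between 8,190 and 28,672.

## 5 Discussion

Smooth reparameterization can approximate an information criterion at all second-order stationary points, and collinearity determines how well. Two parameters per predictor give a ratio of order $1/\delta$. In the worst case, no subexponential enlargement improves it by more than a factor of two.

The lower bounds concern a single smooth objective that produces exact zeros itself. They do not cover thresholding a dense solution, penalties that depend on $y$, or comparing several fits. They show that poor stationary points exist, not that a particular algorithm will reach one. The constant $c$ in Theorem 3.1 is very small, so that theorem is asymptotic in nature.

Three questions remain. First, we have not settled ratios in $[1/\delta,\,2/\delta-1]$. Second, the best ratio of polynomial size is unknown for $\delta$ much smaller than $p^{-1/2}$. Third, it would be useful to know which designs in applications permit ratios well below the worst case.

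## APPENDIX: PROOFS

Matrix norms are operator norms. In Appendices B–E, for the linear model, we divide $Q_y$ by $\lambda$, divide $\phi$ by $\sqrt\lambda$, and drop terms free of $\gamma$. The objective becomes
$$
Q_z(\gamma)=F(\gamma)-2z^T\phi(\gamma),
$$
with $F$ free of $z$. Since $X$ has rank $p$, accuracy for almost every $y$ means accuracy for almost every $z$.

### A Proofs of Theorems 2.1 and 2.2

**Proof of Theorem 2.1.** At an SOSP put $U=\nabla L(\tilde\beta)$. Fix $j$ and let $x=u_j^2+v_j^2$. Then
$$
\partial Q_y/\partial u_j=4u_j\{\lambda g(x)-\tau U_j\},\qquad
\partial Q_y/\partial v_j=4v_j\{\lambda g(x)+\tau U_j\}.
$$
Both vanish and $g>0$, so $u_jv_j=0$.

If $u_j=v_j=0$, the two second derivatives give $|U_j|\le\lambda/\tau$. Hence $U_j^2/\delta\le C\lambda$.

Otherwise assume by symmetry that $u_j\ne0$. Then $\tilde\beta_j=\tau x$ and $U_j=\lambda g(x)/\tau$. Moreover,
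$$
0\le\partial^2Q_y/\partial u_j^2\le8u_j^2\{\lambda g'(x)+\tau^2\},
$$
so $g'(x)\ge-1/(C\delta)$. On $[0,1]$ we have $g'=-(C+1)/(2C)<-1/(C\delta)$. Thus $x>1$. Using $g(x)\le g(1)$ and $e^t\ge1+t$, we get
$$
U_j^2/\delta=C\lambda g(x)^2\le(C-1)\lambda,\qquad
2U_j\tilde\beta_j+\delta\tilde\beta_j^2=\lambda\{2xg(x)+x^2/C\}\ge\lambda .
$$

For $\beta\in\mathcal B$ and $\Delta=\beta-\tilde\beta$, the curvature bound gives
$$
-2L(\beta)+2L(\tilde\beta)\ge\sum_j(-2U_j\Delta_j+\delta\Delta_j^2).
$$
The $j$th summand is always at least $-U_j^2/\delta$. It equals $2U_j\tilde\beta_j+\delta\tilde\beta_j^2$ when $\beta_j=0$. In all cases it is at least $\lambda1\{\tilde\beta_j\ne0\}-C\lambda1\{\beta_j\ne0\}$. Summing proves the inequality.

In the linear model take $\mathcal B=\mathbb R^p$. The minimum of $Q_y$ over $\phi^{-1}(\beta)$ is attained and equals $-2L(\beta)+\lambda\sum_jw(|\beta_j|/\tau)$. This function is continuous and coercive, so $Q_y$ attains its minimum. $\square$

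**Proof of Theorem 2.2.** Take a nonzero vector $a=(a_S)$ indexed by all subsets, and vectors $d_S\in\mathbb R^p$ supported on $S$. These are $2^p+p2^{p-1}$ parameters. With $\bar a=a/\|a\|$, put
$$
\phi=\sum_S\bar a_Sd_S,\qquad R=\sum_S\{\|Xd_S\|^2+\lambda|S|\bar a_S^2\}-\|X\phi\|^2 .
$$
Let $\hat\beta_S$ be the least squares estimate on $S$. Completing squares gives
$$
Q_y=\sum_S\|X(d_S-\bar a_S\hat\beta_S)\|^2+\sum_S\bar a_S^2\,\mathrm{IC}_\lambda(S).
$$
After the smooth change of variables $d_S\mapsto d_S-\bar a_S\hat\beta_S$, this is a positive definite quadratic form plus a Rayleigh quotient in separate variables. The minimum is attained, and the SOSPs of a Rayleigh quotient are its bottom eigenvectors.

For $S\ne T$, the difference $\mathrm{IC}_\lambda(S)-\mathrm{IC}_\lambda(T)$ is a nonzero polynomial in $y$. So for almost every $y$ the criterion has a unique minimizer $\hat S$, and every SOSP has $\phi=\hat\beta_{\hat S}$. The support of this vector is $\hat S$ by optimality of $\hat S$. $\square$

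### B Three Lemmas

The first lemma fixes a point and asks for which costs it is stationary, the viewpoint taken by Levin, Kileel and Boumal (2025).

**Lemma 1.** *Let $Q_u=Q_0-2u^T\psi$ for $u\in\mathbb R^N$, where $Q_0$ and $\psi$ are twice continuously differentiable on $\Gamma\subseteq\mathbb R^m$. Suppose that $\gamma^*$ minimizes $Q_u$ for all $u$ in a set whose convex hull is a neighborhood of zero.*

*(a) There are symmetric $m\times m$ matrices $A_j$ such that $\gamma^*$ is an SOSP of $Q_u$ if and only if $A(u)\preceq I$.*

*(b) If $Q_0$ has quadratic growth and $A(u)\prec I$, then $\gamma^*$ is a local minimizer of $Q_u$.*

*Proof.* (a) The inequalities $Q_u(\gamma^*)\le Q_u(\gamma)$ are affine in $u$, so they hold for all small $u$. The gradient at $\gamma^*$ is affine in $u$ and vanishes on an open set. Hence it vanishes for all $u$.

Write the Hessian as $H(u)=H_0-\sum_ju_jH_j$. For small $t$ we have $H_0\pm tH_j\succeq0$, which implies $\ker H_0\subseteq\ker H_j$. Put $A_j=H_0^{-1/2}H_jH_0^{-1/2}$, using the pseudoinverse. Then
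$$
H(u)=H_0^{1/2}\{I-A(u)\}H_0^{1/2},
$$
and $A(u)$ vanishes on $\ker H_0$. This proves (a).

(b) Let $\mathcal M=\arg\min Q_0$ and $\gamma\in\mathcal M$. Optimality of $\gamma^*$ gives $u^T\{\psi(\gamma)-\psi(\gamma^*)\}\le0$ for all small $u$. So $\psi(\gamma)=\psi(\gamma^*)$, and $\gamma$ also minimizes $Q_u$ for all small $u$. It follows that, for every $u$, the function $Q_u$ is constant on $\mathcal M$ and has zero gradient there.

Suppose that $\gamma_i\to\gamma^*$ and $Q_u(\gamma_i)<Q_u(\gamma^*)$. Let $\pi_i$ be a point of $\mathcal M$ nearest to $\gamma_i$. Along a subsequence, $(\gamma_i-\pi_i)/\|\gamma_i-\pi_i\|\to d$. Taylor expansion at $\pi_i$ gives $d^TH(u)d\le0$, while quadratic growth gives $d^TH_0d>0$. This is impossible when $A(u)\prec I$. $\square$

Call $u$ a *random sign vector of rate $\rho$* if its entries are independent, equal to each of $\pm1$ with probability $\rho/2$, and zero otherwise.

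The second lemma is the main analytic step. Treating a trace moment as a polynomial in the sampling rate goes back to Bourgain and Tzafriri (1991); see also Tropp (2008). We combine it with the two-constants argument of potential theory, which avoids losing a constant factor.

**Lemma 2.** *Let $h,q$ be positive integers, $h\le M\le N$, $B\ge1$ and $B^{2q}\le e^h$. Let $A_1,\dots,A_N$ be symmetric $m\times m$ matrices. Suppose that $\|A(u)\|\le B$ for all $u\in\{0,\pm1\}^N$, and that $\|A(u)\|\le1$ when also $\|u\|_0\le h$. Then a random sign vector of rate $M/N$ satisfies*
$$
\mathbb E\|A(u)\|^{2q}\le2m(3B)^{2q\omega},\qquad \omega=\frac{\log(32M/h)}{\log(8N/h)} .
$$

*Proof.* Let $f(\rho)=\mathbb E\operatorname{tr}A(u)^{2q}$ at rate $\rho$. A monomial of degree $2q$ in $u$ has mean zero unless each index occurs an even number of times. In that case its mean is $\rho^i$, where $i\le q$ is the number of distinct indices. Thus $f$ is a polynomial of degree at most $q$, and $0\le f\le mB^{2q}$ on $[0,1]$. We may assume $f\not\equiv0$.

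Put $\rho_0=h/(8N)$. For $\rho\le\rho_0$,
$$
P(\|u\|_0>h)\le\binom Nh\rho^h\le(e/8)^h\le e^{-h}.
$$
Hence $f\le m+mB^{2q}e^{-h}\le2m$ on $[0,\rho_0]$.

For $t>0$ and $\zeta\in\mathbb C$, let $x=2\zeta/t-1$ and $\Lambda_t(\zeta)=\log|x+\sqrt{x^2-1}|$, choosing the root that makes $\Lambda_t\ge0$. This Green function is continuous, zero on $[0,t]$, and harmonic elsewhere. It satisfies
$$
|x|\le e^{\Lambda_t(\zeta)}\le2|x|+1 .
$$
Bernstein's lemma (Ransford, 1995, Section 5.5) states that $|f|\le e^{q\Lambda_1}\max_{[0,1]}|f|$. On the unit circle, therefore, $|f|\le7^qmB^{2q}\le m(3B)^{2q}$. On the same circle, $\Lambda_{\rho_0}\ge\log(1/\rho_0)$.

It follows that
$$
\log\frac{|f(\zeta)|}{2m}-2q\log(3B)\,\frac{\Lambda_{\rho_0}(\zeta)}{\log(1/\rho_0)}
$$
is nonpositive on the unit circle and on $[0,\rho_0]$. It is subharmonic in the region between them. By the maximum principle it is nonpositive on the closed unit disc.

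At $\zeta=M/N$ we have $\Lambda_{\rho_0}(\zeta)\le\log(4\zeta/\rho_0)=\log(32M/h)$. Finally, $\|A(u)\|^{2q}\le\operatorname{tr}A(u)^{2q}$. $\square$

**Lemma 3.** *Let $3/4\le\theta<1$. Suppose that $G-\delta I$ is positive semidefinite of rank at most $r$, and that $G_S\succeq\theta I$ whenever $|S|\le k$.*

*(a) If $\|z\|_\infty\le\theta$ and at most $\delta k/4$ coordinates of $z$ exceed $\sqrt\delta/2$ in absolute value, then $D_S(z)\le\theta|S|$ for all $S$.*

*(b) A random sign vector $u$ with support $T$ satisfies $\delta D_T(u)\ge|T|-W$, where $W\ge0$ and $\mathbb EW\le r$.*

*Proof.* (a) If $|S|\le k$, then $D_S(z)\le\|z_S\|^2/\theta\le\theta|S|$. If $|S|>k$, then $D_S(z)\le\|z_S\|^2/\delta\le|S|/4+k/4\le\theta|S|$.

(b) Let $\Pi$ be the projection onto the range of $G_T-\delta I$. Then $G_T^{-1}\succeq(I-\Pi)/\delta$. Take $W=\|\Pi u_T\|^2$, so that $\mathbb E(W\mid T)=\operatorname{rank}\Pi\le r$. $\square$

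We also use the restricted isometry theorem (Baraniuk et al., 2008, Theorem 5.2). For each $\eta\in(0,1)$ there is $c_\eta\ge1$ with the following property. If $k\le p/e$ and $r\ge c_\eta k\log(p/k)$, then with probability at least $1-2e^{-r/c_\eta}$ we have $\|Vx\|^2\ge(1-\eta)\|x\|^2$ for all $k$-sparse $x$. On this event, for $\eta\le1/4$, design (3.2) satisfies the hypotheses of Lemma 3 with $\theta=1-\eta$.

### C Proof of Theorem 3.1

**Constants.** Since $C<1/\delta$, we can choose $\eta\in(0,1/4]$ so that $\theta=1-\eta$ satisfies
$$
\theta^{10}(1-2\eta)/\delta>C/\theta+\eta. \tag{C.1}
$$
For a small constant $\alpha>0$, set $\varepsilon=2c_\eta\alpha\log(1/\alpha)$ and
$$
k=\lfloor\alpha p\rfloor,\quad h=\lfloor\delta k/8\rfloor,\quad M=r/\eta^2,\quad B=4/\sqrt\delta,\quad q=\lfloor h/(2\log B)\rfloor .
$$
As $p\to\infty$, we have $M/h\to16c_\eta\log(1/\alpha)/(\eta^2\delta)$. Also $8N/h\ge1/\alpha$ for $N\ge p/2$. So the exponent $\omega$ of Lemma 2 is at most of order $\log\log(1/\alpha)/\log(1/\alpha)$.

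Fix $\alpha$ so small that, for all large $p$ and all $N\in[p/2,p]$,
$$
h+1/\eta\le M\le p/2,\qquad(3B)^\omega\le1/\theta. \tag{C.2}
$$
Both $h$ and $q$ grow linearly in $p$. Choose $c>0$ so that $cp\le\eta h$ and $2e^{cp}\le\theta^{-2q}$ for large $p$.

The hypotheses of Lemma 3 hold with probability tending to one. Fix such a design, and suppose that a $(C,cp)$-accurate formulation has $m<e^{cp}$ parameters.

**Step 1: one minimizer for many responses.** Let $Z$ be the finite set of vectors with entries in $\{0,\pm1/B,\pm\theta^2\}$, at most $2h$ of which equal $\pm\theta^2$. Choose a small $\xi\in\mathbb R^p$ with four properties:

- Lemma 3(a) applies to every point of $Z+\xi$.
- $|D_T(u+\xi)-D_T(u)|\le1$ for all $T$ and all $\|u\|_\infty\le1$.
- The formulation is accurate at every point of $Z+\xi$.
- For each $z\in Z+\xi$ and each proper subset $S$, it is accurate at almost every point of the affine space $\{z':z'_S=z_S\}$.

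The first two hold for all small $\xi$. The last two hold for almost every $\xi$, by Fubini's theorem.

Let $(z^*,\gamma^*)$ minimize $Q_z(\gamma)$ jointly over $(Z+\xi)\times\Gamma$, and put $S^*=\operatorname{supp}\phi(\gamma^*)$. Lemma 3(a) and (3.1) with $T=\emptyset$ give
$$
0\le\eta|S^*|\le|S^*|-D_{S^*}(z^*)\le\eta h. \tag{C.3}
$$
Hence $|S^*|\le h$. Let $J$ be the complement of $S^*$ and $N=|J|\ge p/2$.

If $z\in Z+\xi$ agrees with $z^*$ on $S^*$, then
$$
Q_z(\gamma^*)=Q_{z^*}(\gamma^*)\le\min_\gamma Q_z(\gamma).
$$
So $\gamma^*$ is a global minimizer for every such $z$.

For $u\in\mathbb R^J$, let $z(u)$ equal $z^*$ on $S^*$ and $\xi_J+u$ on $J$. For $u\in\{0,\pm1\}^J$, the points $z(\pm u/B)$ lie in $Z+\xi$. So do $z(\pm\theta^2u)$ if $\|u\|_0\le h$. Lemma 1, applied to $Q_{z(u)}$, gives matrices $A_j$, $j\in J$, such that for $u\in\{0,\pm1\}^J$,
$$
\|A(u)\|\le B,\qquad\text{and}\qquad\|A(u)\|\le\theta^{-2}\ \text{ if }\|u\|_0\le h. \tag{C.4}
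$$

Whenever $A(u)\preceq I$, the point $\gamma^*$ is an SOSP at $z(u)$. For almost every such $u$, the model $S^*$ is therefore accurate at $z(u)$. The left side of (3.1) does not depend on $u$ and is nonnegative by (C.3). Thus $D_T(\xi_J+u)\le C|T|+\eta h$ for all $T\subseteq J$.

The set $\{u:A(u)\preceq I\}$ is convex with nonempty interior, so this inequality extends to all of it by continuity. By the choice of $\xi$,
$$
\|A(u)\|\le1,\ \ \|u\|_\infty\le1\quad\Longrightarrow\quad D_T(u)\le C|T|+\eta h+1\ \text{ for all }T\subseteq J. \tag{C.5}
$$

**Step 2: extrapolation.** Let $u\in\mathbb R^J$ be a random sign vector of rate $M/N$, with support $T$. By (C.4), Lemma 2 applies to the matrices $\theta^2A_j$. With (C.2) and $2m\le\theta^{-2q}$, it gives $\mathbb E\|\theta^2A(u)\|^{2q}\le\theta^{-4q}$. Markov's inequality yields
$$
P\{\|A(\theta^5u)\|>1\}\le\theta^{2q}\longrightarrow0 .
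$$

**Step 3: the omitted model.** By Lemma 3(b), $P(W>\eta M)\le r/(\eta M)=\eta\le1/4$. By Chebyshev's inequality, $\theta M\le|T|\le M/\theta$ with probability tending to one.

For large $p$, some $u$ therefore satisfies $\|A(\theta^5u)\|\le1$, $W\le\eta M$, and both bounds on $|T|$. For this $u$, Lemma 3(b), (C.5) and (C.2) give
$$
\frac{\theta^{10}(1-2\eta)}{\delta}M\le D_T(\theta^5u)\le C|T|+\eta h+1\le\Big(\frac C\theta+\eta\Big)M .
$$
This contradicts (C.1) and proves (i).

For (ii), choose $\xi$ so that quadratic growth also holds at every point of $Z+\xi$, including $z(0)$. By Lemma 1(b), $\gamma^*$ is a local minimizer at $z(u)$ whenever $A(u)\prec I$. Such $u$ are dense in $\{u:A(u)\preceq I\}$, so (C.5) still holds. The rest of the proof is unchanged.

Finally, any matrices satisfying (3.3) satisfy (C.4) and (C.5) with $J=\{1,\dots,p\}$, by Lemma 3(a) and the symmetry of $\mathcal K$. Steps 2 and 3 thus also give $\mu(G,C)\ge e^{cp}$. $\square$

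### D Proof of Theorem 3.2

We first show that every $(C,0)$-accurate formulation has $m\ge\mu(G,C)$. In the interior of $\mathcal K$, only the empty model is accurate. For almost every $z$ there, the global minimizers of $Q_z$ are therefore the minimizers of $F$ on $\phi^{-1}(0)$. Fix one such point and apply Lemma 1.

The closed convex set $\{z:A(z)\preceq I\}$ then contains $\mathcal K$. At almost all of its points the empty model is accurate, which means $z\in\sqrt C\mathcal K$. Taking closures gives (3.3).

Now take $\eta=1/4$, $k=\lceil4/\delta\rceil$ and $r=\lceil c_\eta k\log p\rceil$. For large $p$ we have $16r\le p$, and some design (3.2) satisfies the hypotheses of Lemma 3. Suppose that matrices of order $m$ satisfy (3.3).

Lemma 3(a) puts $3/4$ times each signed coordinate vector in $\mathcal K$, so $\|A_j\|\le4/3$. Also $\sqrt\delta\,\sigma\in\mathcal K$ for every $\sigma\in\{\pm1\}^p$. Averaging $A(\sigma)^2$ over $\sigma$ gives $\|\sum_jA_j^2\|\le1/\delta$.

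We use the matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1). For independent, centered, symmetric $m\times m$ matrices with $\|Y_j\|\le a$, it states that
$$
\mathbb E\Big\|\sum_jY_j\Big\|\le\Big\{2\Big\|\sum_j\mathbb EY_j^2\Big\|\log(2m)\Big\}^{1/2}+\frac a3\log(2m).
$$
Let $u$ be a random sign vector of rate $\rho=16r/p$, with support $T$. Since $\delta^2p\ge1$, we have $\rho/\delta=O(\log p)$. Hence $\mathbb E\|A(u)\|\le c'\log(mp)$ for an absolute constant $c'$.

On the other hand, $P(|T|<8r)\le1/4$ and $P(W>4r)\le1/4$. So with probability at least $1/2$, Lemma 3(b) gives $D_T(u)\ge|T|/(2\delta)$. The second inclusion in (3.3) gives $D_T(u)\le C|T|\,\|A(u)\|^2$. Therefore $\mathbb E\|A(u)\|\ge(8C\delta)^{-1/2}$. Comparing the two bounds proves the theorem. $\square$

### E Proof of Theorem 3.3

For almost every $E$, we have $\sigma_T^TE_{T,T'}\sigma_{T'}\ne0$ for all disjoint nonempty sets $T,T'$ and all sign vectors $\sigma$. Fix such an $E$.

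For nonempty $S$, let $\sigma$ minimize $\sigma^TE_S\sigma$ over $\{\pm1\}^S$. Comparing $\sigma$ with the vector obtained by flipping its signs on $T$ shows that
$$
\sigma_T^TE_{T,S\setminus T}\sigma_{S\setminus T}<0\qquad\text{for }\emptyset\ne T\subsetneq S .
$$
Let $z_S=G_S^{1/2}\sigma$, with the other coordinates zero. Then $D_S(z)=|S|$. For $\emptyset\ne T\subsetneq S$, expanding $G_S^{1/2}$ and $G_T^{-1}$ gives
$$
D_T(z)=|T|+t\,\sigma_T^TE_{T,S\setminus T}\sigma_{S\setminus T}+O(t^2).
$$
For $T\not\subseteq S$, we have $D_T(z)=|T\cap S|+O(t)$. So for small $t$, the constraint for $S$ is the only nontrivial one active at $\pm z$. Near these two points, the boundary of $\mathcal K$ is the hypersurface $D_S=|S|$.

We finish with the usual degree bound for linear matrix inequalities (Helton and Vinnikov, 2007). If (3.3) holds with $C=1$, then $\det\{I-A(z)\}$ is a nonzero polynomial of degree at most $m$ that vanishes on the boundary of $\mathcal K$.

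For $|S|\ge2$, the quadratic $|S|-D_S$ is irreducible. The determinant vanishes on a smooth open piece of its real zero set, and so is divisible by it. For $S=\{j\}$, the same holds for both $1-z_j$ and $1+z_j$. All these factors are distinct, so $\mu(G,1)\ge2(2^p-1)$. Appendix D showed that $m\ge\mu(G,1)$. $\square$

### F Proof of Theorem 3.4

Put $\sigma_n=\{\lambda_n/b''(0)\}^{1/2}$ and $z_n=X^T\{y-b'(0)\mathbf 1\}/\{b''(0)\lambda_n\}^{1/2}$. Then
$$
-2\{L(\sigma_nt)-L(0)\}/\lambda_n=\Psi_n(t)-2z_n^Tt ,
$$
where $\Psi_n$ is convex and free of $y$. Since $\sigma_n\max_i\|x_i\|\to0$, Taylor expansion gives $\Psi_n(t)\to t^TGt$ locally uniformly. By convexity, whenever $z_n\to z$,
$$
\{\mathrm{IC}_{\lambda_n}(S)-\mathrm{IC}_{\lambda_n}(\emptyset)\}/\lambda_n\longrightarrow|S|-D_S(z)\quad\text{for all }S. \tag{F.1}
$$
Under $\beta=\sigma_nG^{-1}z$, the vector $z_n$ has mean tending to $z$ and variance $O(1/\lambda_n)$. So $z_n\to z$ in probability.

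Suppose that the infimum in the theorem stays bounded away from zero along a subsequence. Along it, for each $z$, we can choose responses at which the formulation is accurate and for which $z_n\to z$.

If $z$ is interior to $\mathcal K$, then (F.1) shows that eventually only the empty model is accurate at these responses. Taking $z=0$ shows that $R_n$ attains its minimum on $\phi_n^{-1}(0)$, say at $\gamma_n$. This same point is eventually a global minimizer at the responses chosen for any interior $z$.

Up to a term free of $\gamma$, the objective divided by $\lambda_n$ is $F_n(\gamma)-2z_n^T\phi_n(\gamma)/\sigma_n$. This expression is defined for every value of $z_n\in\mathbb R^p$. Apply the preceding paragraph to the vertices of a small cube centered at zero. The convex hull of the resulting scores eventually contains a fixed ball about zero.

Lemma 1 then gives matrices $A_j^{(n)}$ with $A^{(n)}(z)\preceq I$ on that ball. They are therefore bounded. Pad them with zeros to order $m$, and pass to a subsequence along which $A_j^{(n)}\to A_j$.

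For $z$ interior to $\mathcal K$, we have $A^{(n)}(z_n)\preceq I$ eventually, so $A(z)\preceq I$. Conversely, if $A(z)\prec I$, then $\gamma_n$ is eventually an SOSP at the responses chosen for $z$. The empty model is then accurate, and (F.1) gives $z\in\sqrt C\mathcal K$.

Taking closures yields (3.3) with matrices of order $m<\mu(G,C)$, a contradiction. $\square$

## References

Akaike, H. (1974). A new look at the statistical model identification. *IEEE Trans. Automat. Control* 19, 716–723.

Baraniuk, R., Davenport, M., DeVore, R. and Wakin, M. (2008). A simple proof of the restricted isometry property for random matrices. *Constr. Approx.* 28, 253–263.

Bourgain, J. and Tzafriri, L. (1991). On a problem of Kadison and Singer. *J. Reine Angew. Math.* 420, 1–43.

Foster, D., Karloff, H. and Thaler, J. (2015). Variable selection is hard. *Proc. COLT*.

Helton, J. W. and Vinnikov, V. (2007). Linear matrix inequality representation of sets. *Comm. Pure Appl. Math.* 60, 654–674.

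Hoff, P. D. (2017). Lasso, fractional norm and structured sparse estimation using a Hadamard product parametrization. *Comput. Statist. Data Anal.* 115, 186–198.

Kolb, C., Müller, C. L., Bischl, B. and Rügamer, D. (2026). Smoothing the edges: smooth optimization for sparse regularization using Hadamard overparametrization. *Machine Learning*; arXiv:2307.03571.

Lee, J. D., Simchowitz, M., Jordan, M. I. and Recht, B. (2016). Gradient descent only converges to minimizers. *Proc. COLT*.

Lee, J. R., Raghavendra, P. and Steurer, D. (2015). Lower bounds on the size of semidefinite programming relaxations. *Proc. STOC*.

Levin, E., Kileel, J. and Boumal, N. (2025). The effect of smooth parametrizations on nonconvex optimization landscapes. *Math. Program.*; arXiv:2207.03512.

Lin, H., Mirrokni, V. and Woodruff, D. P. (2026). The condition-number barrier in sparse least squares. arXiv:2608.02588.

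Liu, H. and Barber, R. F. (2020). Between hard and soft thresholding: optimal iterative thresholding algorithms. *Inf. Inference* 9, 899–933.

Loh, P.-L. and Wainwright, M. J. (2015). Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. *J. Mach. Learn. Res.* 16, 559–616.

McInerney, A. (2026). Smooth information criterion for variable selection in generalised linear models. arXiv:2609.30174.

Natarajan, B. K. (1995). Sparse approximate solutions to linear systems. *SIAM J. Comput.* 24, 227–234.

O'Neill, M. and Burke, K. (2023). Variable selection using a smooth information criterion for distributional regression models. *Stat. Comput.* 33, 71.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Schwarz, G. (1978). Estimating the dimension of a model. *Ann. Statist.* 6, 461–464.

Soubies, E., Blanc-Féraud, L. and Aubert, G. (2015). A continuous exact $\ell_0$ penalty (CEL0) for least squares regularized problem. *SIAM J. Imaging Sci.* 8, 1607–1639.

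Su, X. (2015). Variable selection via subtle uprooting. *J. Comput. Graph. Statist.* 24, 1092–1113.

Su, X., Fan, J., Levine, R. A., Nunn, M. E. and Tsai, C.-L. (2016). Sparse estimation of generalized linear models (GLM) via approximated information criteria. arXiv preprint, July 2016.

Tropp, J. A. (2008). The random paving property for uniformly bounded matrices. *Studia Math.* 185, 67–82.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 1–230.

Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *Proc. COLT*; arXiv:1402.1918.

Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Stat.* 11, 752–799.
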